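# A Global Approximation Scheme for Robust Euclidean Embedding on Well-Covered Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust Euclidean embedding (REE) fits points to measured distances in the $\ell_1$ sense. We show that it can be approximated globally when the measured pairs are those within radio range in an unknown network that covers a cube evenly. The gaps in the network must be below a fixed fraction of the range, and the range below a fixed fraction of the side. The measurements are arbitrary. We equip REE with local penalties for folds and for violated bounds. From any starting point, a randomized algorithm approaches the global minimum of this model to within $\epsilon$ times the total measurement error, plus any prescribed tolerance. For fixed $\epsilon$ and penalty parameter, the running time is polynomial in the plane and quasi-polynomial in each higher fixed dimension. For the box-constrained localization model of Zhou, Xiu and Qi, up to the same tolerance, the output has objective at most $1+\epsilon$ times the optimum. Its total violation of the bounds between nearby sensors is at most $\epsilon$ times the optimum. Bounds between distant sensors are not enforced.

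**Keywords** Euclidean embedding · sensor network localization · global optimization · approximation scheme · geometric rigidity

**Mathematics Subject Classification** 90C26 · 68W25 · 51K05 · 52C25

## 1 Introduction

Zhou, Xiu and Qi [24] developed a Euclidean distance matrix (EDM) method for REE and proved two kinds of guarantee. A *global* minimizer of their penalized model is $\epsilon$-optimal, and the accumulation points of their algorithm are *stationary*. This leaves open whether a nearly optimal embedding can be computed efficiently, even for their first test problem, a random network in a square. We study that question with no assumption on the noise.

### 1.1 Problem description

Fix $r\ge2$. Let $V=\{1,\dots,n\}$ be the sensors and $\mathcal E$ the measured pairs, with measurements $\delta_{ij}\ge0$ and weights $W_{ij}$. For a configuration $X=(x_i)$ in $\mathbb R^r$, put $d_{ij}(X):=\|x_i-x_j\|$ and
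$$f(X):=\sum_{ij\in\mathcal E}W_{ij}\,|d_{ij}(X)-\delta_{ij}|.$$
In terms of points, the box-constrained problem of [24] is
$$\mathrm{OPT}:=\min\{f(X):\ \ell_{ij}\le d_{ij}(X)\le u_{ij}\ \text{ for all } i\neq j\}.\tag{1}$$
We take the radio range as the unit of length. The localization tests in [24] use *radio bounds*:
$$u_{ij}\le1\quad(ij\in\mathcal E),\qquad \ell_{ij}\ge1\quad(ij\notin\mathcal E).\tag{2}$$
We also allow other bounds, including the trivial ones $\ell_{ij}=0$, $u_{ij}=\infty$.

Let $N$ be one plus the maximum degree of the graph $(V,\mathcal E)$. The following assumption is in force throughout. The constants $h>0$ and $S_0$ depend only on $r$, and $\kappa\ge1$ is any fixed number.

**Assumption 1.** There is a configuration $Z=(z_i)$ in a cube $\Omega=[0,S]^r$, $S\ge S_0$, such that:

- (a) $ij\in\mathcal E$ if and only if $\|z_i-z_j\|\le1$;
- (b) every ball of radius $h$ centred in $\Omega$ contains at least $N/\kappa$ sensors;
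- (c) $Z$ satisfies the bounds, and $1\le W_{ij}\le\kappa$ on $\mathcal E$.

The algorithm is not given $Z$, and nothing is assumed about $\delta$. The number $f(Z)$ is the total measurement error.

For $n$ uniform random points in the unit cube, (a) and (b) hold with high probability, after rescaling, for every range $R$ with $C(r)(\log n/n)^{1/r}\le R\le1/S_0$. This follows from Chernoff's bound, with $\kappa=\kappa(r)$. They also hold for sufficiently fine lattices, which have bounded degree.

### 1.2 Our approach and main contributions

There are three obstacles.

(i) *Folds are cheap.* Folding $Z$ along a mid-plane changes only a fraction $O(1/S)$ of the measured distances. So $f$ alone barely controls the shape.

(ii) *The noise may be tiny or concentrated.* An additive error $\epsilon|\mathcal E|$ can be far larger than the optimum, so no fixed discretization is adequate.

(iii) *There are no coordinates.* A geometric dissection would need the positions that we are trying to find.

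For (i), we compute an orientation of the network from the graph alone and obtain a local fold penalty $p$. Let $v$ be the total violation of the bounds over pairs at most $2K$ hops apart, where $K=K(r)$ is a constant. Our penalized model is
$$\min_X\ F(X):=f(X)+\rho\,\big(v(X)+p(X)\big),\qquad\rho\ge1.\tag{3}$$

For (ii), we prove an $\ell_1$ error bound at every scale (Prop. 1). It shows that a global minimizer is close to a piecewise affine image of the current iterate, with an error governed by the objective values. These affine maps can be encoded with a constant number of bits each.

For (iii), we find random cuts of the graph that are as thin as Euclidean spheres at all the relevant scales. A dynamic program then approximately minimizes a majorant of $F$ (Thm. 1).

Iterating this step gives our main result (Thm. 2). Under Assumption 1, for fixed $\epsilon$ and $\rho$ and any tolerance $\omega>0$, we compute with probability at least $0.99$ a configuration $Y$ with
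$$F(Y)\le\min F+\epsilon f(Z)+\omega .$$
The time is $n^{O(1)}$ for $r=2$ and $\exp(O(\log^{r-1}n))$ for $r\ge3$, times a factor polylogarithmic in $1/\omega$ and in the magnitude of the data. We draw three consequences.

- Under radio bounds and with $\rho=2/\epsilon$, we get $f(Y)\le(1+\epsilon)\mathrm{OPT}+\omega$ and $v(Y)\le\epsilon\,\mathrm{OPT}+\omega$ (Cor. 1). This holds even when $\mathrm{OPT}$ is much smaller than $f(Z)$.
- The mean position error, relative to the side of the cube, is at most a constant times $(f(Z)+\omega)/|\mathcal E|$ (Cor. 2).
- Under the Gaussian noise model of [24], at any noise factor in $(0,1]$, the algorithm is with high probability a multiplicative approximation scheme for (3), up to $\omega$ (Cor. 3).

These are complexity results. The exponents are large, and $h$ is small and not explicit.

### 1.3 Organization of the paper

Sect. 2 reviews earlier work, and Sect. 3 collects the geometric lemmas. Sect. 4 defines the penalty and proves the error bound. Sect. 5 solves the majorization subproblem. Sect. 6 gives the algorithm and its consequences, and Sect. 7 concludes.

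## 2 Literature Review

### 2.1 On SDP, EDM and lateration approaches

The name REE comes from Cayton and Dasgupta [9], who proved NP-hardness on the line. Exact localization is NP-hard for general unit disk graphs [6], so some hypothesis like Assumption 1(b) is to be expected. The method of [24] is fast in practice, but its convergence theory concerns stationarity.

Javanmard and Montanari [18] analyse a semidefinite program (SDP) on random geometric graphs in the unit cube. If all squared distances have error at most $\Delta$, their error in the Gram matrix is $O((nR^r)^5\Delta/R^4)$. This is informative only when the relative noise vanishes with $R$. They list gross errors as an open direction.

Anderson, Shames, Mao and Fidan [1] ask which geometries make the noisy minimization problem tractable. Arias-Castro and Vishwanath [3] prove stability of sequential lateration for sufficiently small noise, with constants that depend on the framework.

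### 2.2 On approximation schemes

For complete data on the line, Dhamdhere [13] gave a logarithmic approximation. Anderson, Bakshi and Hopkins [2] gave a scheme for the least-squares stress in fixed dimension with additive error $\epsilon\sum\delta_{ij}^2$, and a version for dense regular weights. Multiplicative schemes are known for a different objective, the number of disagreeing entries [14, 25]. We know of no earlier scheme for short-range measurements whose error is an arbitrarily small fraction of the noise.

We borrow several ideas.

- Random dissection followed by dynamic programming is due to Arora [4]. Talwar [21] adapted it to doubling metrics.
- Our smallest subproblems use exhaustive sampling [5] and the group-by-group replacement argument of [16].
- Coarse-to-fine coding on a tree is standard in approximation theory [10].
- Signed volumes serve as chirality constraints in distance geometry [12]. Flips are treated within EDM optimization in [7].
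- The analytic input is geometric rigidity [15, 19]. We use truncation and linearization as in [11]. Kohn [20] proved related integral estimates for bi-Lipschitz maps.

## 3 Background and Technical Lemmas

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $r$ and $\kappa$. Constants in running times may also depend on $\rho$ and on the accuracy parameters. We count real arithmetic operations, including square roots and singular values of $r\times r$ matrices. Matrix norms are Frobenius norms. A *motion* is an orientation-preserving isometry. Cubes are parallel to the axes, and a sensor $i$ lies in a subset of $\Omega$ when $z_i$ does.

Four constants depend on $r$ alone. They are chosen in this order: a large integer $K$, a small $\sigma>0$, a large $S_0\ge K+2$, and a small $h\le\sigma$.

By Assumption 1, a unit cube in $\Omega$ contains $\asymp N$ sensors. Hence $n\asymp NS^r$ and $|\mathcal E|\asymp nN$. Let $H_{ij}$ be the hop distance in $(V,\mathcal E)$. Subdividing a segment and moving the division points to sensors gives
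$$d_{ij}(Z)\le H_{ij}\le d_{ij}(Z)/(1-2h)+1.\tag{4}$$
For $B\subset V$, put $\|X\|_B:=\sum_{i\in B}\|x_i\|$.

### 3.1 Stability of lateration

Call a simplex *fat* if its diameter is at most $2$ and its volume exceeds a fixed positive constant depending on $r$. The following standard estimate (compare [3]) holds for errors of any size.

**Lemma 1** *Let $a_0,\dots,a_r$ span a fat simplex and let $b_0,\dots,b_r\in\mathbb R^r$. There is an isometry $M$ such that, for all $y$ and all $x$ with $\|x-a_0\|\le2$,*
$$\|y-Mx\|\le C(r)\Big(\sum_{k<l}\big|\|b_k-b_l\|-\|a_k-a_l\|\big|+\sum_k\big|\|y-b_k\|-\|x-a_k\|\big|\Big).$$

*Proof* Let $\eta$ denote the bracket. Translate so that $a_0=b_0=0$, and let $A$ and $B$ have columns $a_k$ and $b_k$. Take polar decompositions $A=O_A(A^TA)^{1/2}$ and $B=O_B(B^TB)^{1/2}$, and put $M=O_BO_A^T$.

If $\eta\ge1$, then $\|y-Mx\|\le\eta+4\le5\eta$. Otherwise all the points are bounded, and polarization gives $B^TB-A^TA=O(\eta)$ and $B^Ty-A^Tx=O(\eta)$. Since $A^TA$ is uniformly positive definite, the square roots differ by $O(\eta)$. Thus $B-MA=O(\eta)$, and
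$$A^T(M^Ty-x)=(MA-B)^Ty+B^Ty-A^Tx=O(\eta).\qquad\square$$

### 3.2 Geometric rigidity in $L^1$

We use three known facts about a Lipschitz map $g$ from the unit ball or unit cube to $\mathbb R^r$. In this subsection all constants depend only on $r$.

- **(R1)** [15, Thm. 3.1] Some $O\in SO(r)$ satisfies $\int\|\nabla g-O\|^2\le C\int\operatorname{dist}^2(\nabla g,SO(r))$.
- **(R2)** [11, Thm. 3.2] For $\lambda>0$, the map $g$ agrees with a $C\lambda$-Lipschitz map outside a set of measure at most $C\lambda^{-1}\int_{\|\nabla g\|>\lambda}\|\nabla g\|$.
- **(R3)** (Korn–Poincaré inequality [22]) Some skew matrix $A$ and vector $b$ satisfy $\int\|g(x)-Ax-b\|\le C\int\|\nabla g+\nabla g^T\|$.

**Lemma 2** *There is $\sigma_1(r)>0$ with the following property. Let $U$ be a cube of side $L$, and let $\Phi:U\to\mathbb R^r$ be Lipschitz with $\operatorname{dist}(\nabla\Phi,SO(r))\le\sigma_1$ a.e. Then $\Phi$ is $2$-bi-Lipschitz, and for every Lipschitz $\Psi:U\to\mathbb R^r$ there is a motion $M$ with*
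$$\int_U\|\Psi-M\Phi\|\le CL\int_U\operatorname{dist}\big(\nabla\Psi,\,SO(r)\nabla\Phi\big).$$

*Proof* **Step 1: a ball, with the identity in place of $\Phi$.** Let $g$ be Lipschitz on the unit ball and put $\eta=\int\operatorname{dist}(\nabla g,SO(r))$. By (R2) with $\lambda=2\sqrt r$, there is a $C$-Lipschitz map $g'$ with $\int\|\nabla g-\nabla g'\|\lesssim\eta$. As $\nabla g'$ is bounded, (R1) gives $O\in SO(r)$ with $\int\|\nabla g'-O\|^2\lesssim\eta$.

For $w=O^Tg'-\mathrm{id}$ we have
$$\nabla w+\nabla w^T=(\nabla g'^T\nabla g'-I)-\nabla w^T\nabla w ,$$
which has $L^1$ norm $O(\eta)$. By (R3), $\int\|w-Ax-b\|\lesssim\eta$ with $A$ skew. Poincaré's inequality for $w$ then gives $\|A\|\lesssim\sqrt\eta+\eta$. Therefore
$$\|e^A-I-A\|\lesssim\min(\|A\|^2,\|A\|)\lesssim\eta .$$
Also $g-g'$ is within $O(\eta)$ of a constant in $L^1$. So $g$ is within $O(\eta)$ in $L^1$ of a motion with linear part $Oe^A$.

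**Step 2: $\Phi$ is bi-Lipschitz.** Given $x,y\in U$, apply (R1) on a subcube of side $\|x-y\|_\infty$ containing both. Since $\nabla\Phi$ is bounded, the mean of $\|\nabla\Phi-O\|^{2r}$ on this subcube is $O(\sigma_1^2)$. Morrey's inequality gives
$$\|\Phi(x)-\Phi(y)-O(x-y)\|\le C\sigma_1^{1/r}\|x-y\|,$$
which suffices for small $\sigma_1$.

**Step 3: chaining.** Scale to $L=1$ and put $g=\Psi\circ\Phi^{-1}$. Take a Whitney decomposition of $U$ into cubes $U_a$ with centres $c_a$. Subdivide it so that $d_a\lesssim\operatorname{diam}U_a\le d_a/100$, where $d_a=\operatorname{dist}(c_a,\partial U)$.

Let $B_a$ be the ball with centre $\Phi(c_a)$ and radius $d_a/4$. By Step 2 and invariance of domain, these balls lie in $\Phi(U)$ and have bounded overlap. Moreover, $B_a$ contains $\Phi(U_b)$ whenever $U_b$ touches $U_a$. Step 1 gives motions $M_a$ whose errors $e_a=\int_{B_a}\|g-M_a\|$ satisfy
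$$\sum_ae_a\lesssim\int_U\operatorname{dist}(\nabla\Psi,SO(r)\nabla\Phi).$$

If $U_b$ touches $U_{b'}$, the affine map $M_b-M_{b'}$ has size $O((e_b+e_{b'})/|U_b|)$ on $\Phi(U\cap CU_b)$. Here $CU_b$ is a fixed dilate of $U_b$.

Follow the segment from $c_a$ to the centre of $U$. This gives a chain of distinct touching cubes from $U_a$ to a fixed central cube $U_0$. The distance to $\partial U$ grows at least linearly along the segment, so $U_a\subset CU_b$ for each $U_b$ in the chain. Hence, on $U_a$,
$$\|M_a\Phi-M_0\Phi\|\lesssim\sum_b\ \sum_{b'\text{ touching }b}\frac{e_b+e_{b'}}{|U_b|}\,\mathbf 1_{CU_b}.$$
The right side does not depend on $a$, and its integral is $O(\sum_be_b)$. Take $M=M_0$. $\square$

### 3.3 Faithful configurations

**Definition 1** A configuration $X$ is *faithful* if $|d_{ij}(X)-d_{ij}(Z)|\le\sigma$ for all $ij\in\mathcal E$.

**Lemma 3** *Let $X$ be faithful, and let $U\subset\Omega$ be a cube of side between $1$ and $(2r+4)K$.*

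*(i) Some isometry $M$ satisfies $\|x_i-Mz_i\|\le C(r)\sigma$ for all $i\in U$.*

*(ii) For every configuration $Y$, some isometry $M$ satisfies*
$$N\,\|Y-MX\|_U\lesssim\sum_{ij\in\mathcal E,\ i,j\in U}|d_{ij}(Y)-d_{ij}(X)|.$$

*Proof* Cover $U$ by a bounded number of subcubes of side $r^{-1/2}$, linked into a connected family by overlaps that contain cubes of half that side. The sensors in each subcube are pairwise adjacent. Well inside each subcube and each overlap, fix the vertices of a fat simplex. Call the sensors within $h$ of such a vertex a *cluster*.

For (i), apply Lemma 1 in each subcube, with one sensor from each cluster. The isometries of linked subcubes differ by $O(\sigma)$ on a fat simplex, and hence on all of $U$.

For (ii), let $\mu$ be the right side. By (i), the $X$-positions of one sensor per cluster span a fat simplex, and so do the $X$-centroids of the clusters. In each subcube choose these sensors uniformly at random. Apply Lemma 1, sum over the subcube and take expectations. Since clusters have at least $N/\kappa$ members, some isometry has total error $O(\mu/N)$ on the subcube.

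Averaging over the clusters of an overlap shows that linked isometries differ by $O(\mu/N^2)$ at the centroids. They therefore differ by $O(\mu/N^2)$ at each of the $O(N)$ points $x_i$, $i\in U$. $\square$

The next lemma is needed only for Cor. 1. It uses Tyszka's finite form [23] of the Beckman–Quarles theorem [8]: for $r\ge2$, two points of $\mathbb R^r$ at an algebraic distance lie in a finite set on which every unit-distance-preserving map into $\mathbb R^r$ preserves their distance.

**Lemma 4** *If $S_0$ is large and $h$ is small, every $X$ with $d_{ij}(X)\le1$ on $\mathcal E$ and $d_{ij}(X)\ge1$ off $\mathcal E$ is faithful.*

*Proof* Let $D$ be the diameter of Tyszka's set for the distance $1/2$, and take $S_0\ge4D+3$. Suppose that there are counterexamples with $h\to0$. Restrict each to a subcube $U$ of side $S_0$ containing an offending edge.

After translations, (4) shows that the sets $\{(z_i,x_i):i\in U\}$ are uniformly bounded. A subsequence has a Hausdorff limit $\Gamma\subset U\times\mathbb R^r$, which projects onto $U$. For $(z,x),(z',x')\in\Gamma$,
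$$\|z-z'\|<1\Rightarrow\|x-x'\|\le1,\qquad\|z-z'\|>1\Rightarrow\|x-x'\|\ge1.\tag{5}$$
We show that $\Gamma$ is the graph of an isometry, which contradicts the offending edges.

Let $g$ be a Borel selection of $\Gamma$. Say that $g$ *preserves $\lambda$ at depth $s$* if, for every vector $e$ of length $\lambda$, we have $\|g(z+e)-g(z)\|=\lambda$ for almost all $z$ such that $z,z+e\in U$ are farther than $s$ from $\partial U$.

By (5) and continuity of translation in $L^1$, $g$ preserves $1$ at depth $0$. If $g$ preserves $\lambda$ at depth $s$, then almost all translates of a scaled and rotated Tyszka set show that it preserves $\lambda/2$ at depth $s+\lambda D$. So $g$ preserves every $2^{-k}$ at depth $2D$. Equality in the triangle inequality extends this to all dyadic rationals, and $L^1$ continuity extends it to all lengths. By Fubini's theorem and Lemma 1, $g$ agrees a.e. with an isometry on an open cube $G$ of side $3$. We may take this isometry to be the identity.

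Let $(z,x)\in\Gamma$ with $\operatorname{dist}(z,G)<1$. The unit sphere about $z$ meets $G$ in a nonempty relatively open set. Approaching a point $z'$ of this set from both sides, (5) gives $\|x-z'\|=1$. These points $z'$ span $\mathbb R^r$ affinely, so $x=z$. We may therefore replace $G$ by its open unit neighbourhood in $U$. Finitely many repetitions cover $U$. $\square$

## 4 Penalized Model and Its Error Bound

### 4.1 Orientation from the graph

For a tuple $\tau=(i_0,\dots,i_r)$, let $X_\tau$ be the matrix with columns $x_{i_k}-x_{i_0}$. For a second tuple $\tau'=(j_0,\dots,j_r)$, define
$$G(\tau,\tau')_{kl}:=\frac{H_{i_kj_0}^2+H_{i_0j_l}^2-H_{i_kj_l}^2-H_{i_0j_0}^2}{2K^2}.$$
If the hop distances involved are at most $(2r+4)K$, then (4) and polarization give
$$\|G(\tau,\tau')-K^{-2}Z_\tau^TZ_{\tau'}\|\le C(r)(h+1/K).\tag{6}$$
We choose $K\ge4$ and $h$ so that the right side is below $1/8$.

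Call $\tau$ a *frame* if its hop diameter is at most $2K$ and $\|G(\tau,\tau)-I\|\le1/4$. The singular values of $Z_\tau$ are then at least $K/2$. Sensors within $h$ of points $c,c+Ke_1,\dots,c+Ke_r$ of $\Omega$ form a frame with $\det Z_\tau>0$. We call these frames *standard*. Every cube of side $K+2$ in $\Omega$ contains at least $(N/\kappa)^{r+1}$ of them.

Call two frames *adjacent* if their first sensors are within $2rK$ hops. Every frame is adjacent to a standard frame, and moving $c$ connects all standard frames. For adjacent frames, (6) gives
$$\operatorname{sign}\det G(\tau,\tau')=\operatorname{sign}(\det Z_\tau\det Z_{\tau'}).$$
A graph search therefore finds the signs of all $\det Z_\tau$, up to one global sign, in polynomial time. Reflecting $Z$ within $\Omega$ if necessary, we may assume that the computed signs are correct.

Let $\mathcal T$ be the set of frames with $\det Z_\tau>0$. The penalties in (3) are
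$$p(X):=N^{1-r}\sum_{\tau\in\mathcal T}\operatorname{dist}\big(X_\tau,\{A:\det A\ge0\}\big),\qquad
v(X):=\sum_{i<j,\ H_{ij}\le2K}\operatorname{dist}\big(d_{ij}(X),[\ell_{ij},u_{ij}]\big).$$

Let $X$ be faithful, and apply Lemma 3(i) to cubes containing two adjacent frames. For small $\sigma$, all $X_\tau$ with $\tau\in\mathcal T$ have singular values at least $1$ and determinants of one common sign. Let $\mathcal A$ be the set of faithful configurations for which this sign is positive. Then $Z\in\mathcal A$ and $p=0$ on $\mathcal A$. Every faithful configuration or its mirror image belongs to $\mathcal A$.

The function $F$ is invariant under motions and coercive modulo translations. It attains its minimum both globally and on $\mathcal A$.

We write $F=\sum_\alpha\phi_\alpha$, with one *term* $\alpha$ for each pair within $2K$ hops and one for each frame in $\mathcal T$. We also write $\alpha$ for the set of sensors in the term. Then
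$$|\phi_\alpha(X)-\phi_\alpha(X')|\le\lambda_\alpha\|X-X'\|_\alpha,$$
where $\lambda_\alpha\lesssim\rho$ for pairs and $\lambda_\alpha\lesssim\rho N^{1-r}$ for frames. Consequently,
$$\sum_{\alpha\ni i}\lambda_\alpha\lesssim\rho N,\qquad\sum_{\alpha\ni i,j}\lambda_\alpha\lesssim\rho\quad(i\ne j).\tag{7}$$

### 4.2 An error bound at every scale

Let $X\in\mathcal A$, let $Y$ be any configuration, and let $B\subset V$. Define $\mu_{Y,X}(B)$ as the sum of $|d_{ij}(Y)-d_{ij}(X)|$ over the edges in $B$, plus the part of $p(Y)$ coming from frames in $B$. By the triangle inequality,
$$\mu_{Y,X}(V)\le F(Y)+F(X).\tag{8}$$

**Proposition 1** *Let $X\in\mathcal A$ and let $Y$ be arbitrary. Let $B\subset V$ have diameter at most $L$ in $Z$, where $L\ge1$. There is a motion $M$ with*
$$\|Y-MX\|_B\lesssim\frac LN\,\mu_{Y,X}(B^+),$$
*where $B^+$ consists of the sensors within distance $C(r)L$ of $B$ in $Z$.*

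*Proof* Write $\mu=\mu_{Y,X}$. Divide $\Omega$ into mesh cubes of side $S/\lceil S\rceil$. For each mesh cube $c$, choose a cube $U_c\subset\Omega$ of side $K+2$ that contains all points of $\Omega$ within distance $1$ of $c$. Lemma 3(ii) gives an isometry $M_c$ with
$$\|Y-M_cX\|_{U_c}\lesssim\mu(U_c)/N.\tag{9}$$

We may take $M_c$ to be a motion. Indeed, suppose that its linear part $O$ has determinant $-1$. For each $\tau\in\mathcal T$ in $U_c$, the matrix $OX_\tau$ is at distance at least $1$ from $\{\det\ge0\}$. Thus
$$1\le\operatorname{dist}(Y_\tau,\{\det\ge0\})+\|Y_\tau-OX_\tau\|.$$
Summing with weight $N^{1-r}$ and using (9) gives $N^2\lesssim\mu(U_c)$. Now compose $M_c$ with a reflection in a hyperplane through some $x_i$, $i\in U_c$. This adds only $O(N)$ to the left side of (9), so (9) remains valid.

At each mesh vertex, average the $x_i$ over the sensors within distance $h$, and do the same with the $y_i$. Interpolate linearly on a standard triangulation of the mesh to obtain maps $\Phi$ and $\Psi$, respectively.

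By Lemma 3(i), $\operatorname{dist}(\nabla\Phi,SO(r))\le C(r)\sigma\le\sigma_1$. The orientation is positive because $X\in\mathcal A$ and each $U_c$ contains a standard frame. By (9), both $\Psi-M_c\Phi$ and its gradient are $O(\mu(U_c)/N^2)$ on $c$.

Apply Lemma 2 on a cube $U$ of side $O(L)$ that contains $B$ and is a union of mesh cubes. The $U_c$ have bounded overlap, so we get a motion $M$ with
$$\sum_{c\subset U}\int_c\|M\Phi-M_c\Phi\|\lesssim L\,\mu(B^+)/N^2.$$
The map $M-M_c$ is affine. The set $\Phi(c)$ contains a ball of fixed radius at bounded distance from each $x_i$, $i\in c$. So the integral over $c$ bounds $\|Mx_i-M_cx_i\|$ up to a constant. Sum over the $O(N)$ sensors in each $c$ and add (9). $\square$

## 5 The Majorization Subproblem

In this section we fix a current iterate $Y$ and a number $T>0$.

### 5.1 Blocks and predictors

Put $V_{-1}=V$. For $j\ge0$, let $V_j$ be a maximal subset of $V_{j-1}$ with pairwise hop distances at least $2^{j+2}$. Attach each member of $V_{j-1}$ to a nearest member of $V_j$. Stop at the first $J$ with $|V_J|=1$; then $J=O(\log n)$.

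The sensors attached, directly or indirectly, to $c\in V_j$ form a *block* of level $j$ with centre $c$. It lies within $2^{j+3}$ hops of $c$. Let $\mathcal B_j$ be the partition into blocks of level $j$. By (4), its centres are $2^j$-separated in $Z$. So the blocks form a tree with root $V$, in which each block has at most $\Delta=\Delta(r)$ children.

For a block $B$, let
$$\mathcal V_B:=\{(Ay_i+b)_{i\in B}:A\in\mathbb R^{r\times r},\ b\in\mathbb R^r\},\qquad e_B(X):=\min_{P\in\mathcal V_B}\|X-P\|_B.$$

**Definition 2** A configuration $X$ is *$T$-close* to $Y$ if $\|X-Y\|_V\le2^JT$ and $\sum_{B\in\mathcal B_j}e_B(X)\le2^jT$ for $0\le j\le J$.

**Proposition 2** *There is $C_0=C_0(r,\kappa)$ with the following property. If $X^\circ\in\mathcal A$, $X$ is arbitrary and*
$$NT\ge C_0\big(F(Y)+F(X)+2F(X^\circ)\big),$$
*then the image of $X$ under some motion is $T$-close to $Y$.*

*Proof* On $B\in\mathcal B_j$, apply Prop. 1 to $Y$ and to $X$, both with reference $X^\circ$. Composing one motion with the inverse of the other gives a motion $M_B$ with
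$$\|X-M_BY\|_B\lesssim 2^jN^{-1}\big(\mu_{Y,X^\circ}(B^+)+\mu_{X,X^\circ}(B^+)\big).$$
The sets $B^+$ of one level have bounded overlap. Sum and use (8). Finally, replace $X$ by $M_V^{-1}X$, which changes no $e_B$. $\square$

Let $\theta$ be the largest power of two not exceeding $1/(4\Delta)$. For each block, fix a $1$-net $\mathcal N_B$ of the ball of radius $3/\theta$ in $(\mathcal V_B,\|\cdot\|_B)$.

A net of bounded size can be computed in polynomial time. Indeed, $\mathcal V_B$ is the $r$th power of a space of scalar functions of dimension at most $r+1$. The $\ell_1$ unit ball of that space has $n^{O(r)}$ vertices, and we use a grid in a basis of vertices with maximal determinant.

A *label* of a non-root block $B$ is a pair $(\theta_B,\xi_B)\in\{1,\frac12,\dots,\theta\}\times\mathcal N_B$. Each block thus has a bounded number of labels. Labels determine step sizes $b_B$ and *predictors* $P_B\in\mathcal V_B$ by
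$$b_V=2^JT,\quad P_V=Y,\qquad b_B=\theta_Bb_{B'},\quad P_B=P_{B'}|_B+b_B\xi_B,$$
where $B'$ is the parent of $B$.

**Lemma 5** *If $X$ is $T$-close to $Y$, some labelling satisfies $\sum_{B\in\mathcal B_j}\|X-P_B\|_B\le2^{j+3}T$ for all $j$.*

*Proof* We label from the root down, maintaining $e_B\le b_B$ and $\|X-P_B\|_B\le2b_B$. Both hold at the root.

Since $e_B\le e_{B'}\le b_{B'}$, we may choose the smallest permitted $b_B\ge e_B$. Then $b_B\le2e_B+\theta b_{B'}$. The best approximation to $X$ in $\mathcal V_B$ is within $e_B+2b_{B'}\le3b_B/\theta$ of $P_{B'}|_B$. Some $\xi_B$ therefore places $P_B$ within $b_B$ of it, which maintains both conditions.

The sums $s_j=\sum_{B\in\mathcal B_j}b_B$ satisfy $s_J=2^JT$ and $s_j\le2^{j+1}T+s_{j+1}/4$. By induction, $s_j\le2^{j+2}T$. $\square$

### 5.2 Thin cuts without coordinates

Fix integers $t,k_0\ge1$, and put
$$m:=2^t,\qquad j(k):=\max(k-t,0),\qquad w:=m^{r-1}+J.$$

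Let $D$ be a union of blocks of level $j$. Define $\partial_jD$ as the set of blocks, of any level $i\ge j$, whose $3K2^i$-hop neighbourhood meets both $D$ and $V\setminus D$. This set is closed under taking ancestors.

Call $D$ *thin* if, whenever $j\le i\le l\le J$, each block of level $l$ contains at most $C_12^{(l-i)(r-1)}$ members of $\partial_jD$ of level $i$. The constant $C_1=C_1(r)$ is fixed in the next proof.

**Lemma 6** *Let $c\in V_k$ and $j=j(k)$. In time $n^{O(1)}e^{O(w)}$ one can find thin unions $D_1,\dots,D_{2^{k-j}}$ of level-$j$ blocks such that:*

- *$D_1$ contains the level-$k$ block of $c$;*
- *$D_{a+1}$ contains the $2^j$-hop neighbourhood of $D_a$;*
- *all $D_a$ lie within $2^{k+7}$ hops of $c$.*

*Proof* We first prove existence. Let $D_a$ be the union of the level-$j$ blocks whose centres lie within Euclidean distance $2^{k+3}+(a-1)2^{j+5}$ of $z_c$. The three properties follow from (4) and the bound on the radii of blocks.

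The centre of a level-$i$ block in $\partial_jD_a$ is within $O(2^i)$ of a Euclidean sphere. Inside a ball of radius $O(2^l)$, this neighbourhood of the sphere has volume $O(2^{l(r-1)+i})$. Since the centres are $2^i$-separated, $D_a$ is thin for a suitable $C_1$.

To find such a sequence without knowing $Z$, we enumerate. A thin set $D$ within $2^{k+7}$ hops of $c$ has $|\partial_jD|\lesssim w$. Indeed, the levels up to $k$ contribute $O(m^{r-1})$, and each higher level contributes $O(1)$.

A block of level at least $j$ outside $\partial_jD$ lies in $D$ or in its complement. So $D$ is determined by the rooted subtree $\partial_jD$ and $O(w)$ further bits. A tree of bounded degree has $e^{O(w)}$ rooted subtrees of size $O(w)$. We list the resulting sets, test them for thinness, and find the sequence by a path search. $\square$

For each $k\in[k_0,J]$ and $c\in V_k$, choose a set $D_{k,c}$ uniformly from this sequence, and choose $s\in\{0,\dots,2^{j(k)}-1\}$ uniformly. Let $E_{k,c}$ be the $s$-hop neighbourhood of $D_{k,c}$.

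The $2^k$ possible choices form a chain in which each set contains the one-hop neighbourhood of its predecessor. At most $2K$ of them split a given term, and only $O(1)$ centres of level $k$ can reach that term. Hence
$$\Pr\big[\alpha\text{ is split by }E_{k,c}\text{ for some }c\in V_k\big]\lesssim2^{-k}.\tag{10}$$

Let $V$ be the only *cell* of level $J+1$. For $k=J,\dots,k_0$, obtain the cells of level $k$ by splitting each cell of level $k+1$ along all the sets $E_{k,c}$. These sets cover $V$, so a cell of level $k$ has diameter $O(2^k)$. Each cell has a bounded number of children. The final cells are called *leaves*, and each contains $O(2^{rk_0}N)$ sensors. If $k_0>J$, then $V$ is the only leaf.

For a cell $Q$ of level $k$, let $\Sigma(Q)$ be the set of blocks that meet $Q$ and belong to $\partial_{j(k')}D_{k',c}$ for some $k'\ge k$ and $c\in V_{k'}$. This set is closed under taking ancestors. So its labels determine its predictors.

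**Lemma 7** *For every outcome of the random choices and every cell $Q$, we have $|\Sigma(Q)|\lesssim w$.*

*Proof* Only $O(1)$ blocks of each level $i\ge k$ meet $Q$. The smaller blocks that meet $Q$ lie in $O(1)$ blocks of level $k$. For each $k'\ge k$, only $O(1)$ centres $c\in V_{k'}$ are close enough to contribute such smaller blocks. By thinness, each contributes at most
$$C\sum_{k'-t\le i<k}2^{(k-i)(r-1)}\lesssim(m2^{k-k'})^{r-1}.$$
Summing over $k'\ge k$ gives $O(m^{r-1})$. $\square$

### 5.3 The problem on a leaf

**Lemma 8** *Fix $a\ge1$ and $\zeta>0$. Let $A\subset V$ with $|A|\le aN$, and let*
$$G(X)=\sum_{\alpha\subset A}\phi_\alpha(X)+\sum_{i\in A}\psi_i(x_i),$$
*where the $\psi_i$ are $O(\rho N)$-Lipschitz and can be evaluated in polynomial time. Given a placement $P$ of $A$ and $b>0$, a randomized algorithm returns $\widehat X$ in time $n^{O(1)}$. For each fixed $X$ with $\|X-P\|_A\le b$, it satisfies $G(\widehat X)\le G(X)+\zeta Nb$ with probability at least $1/2$.*

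*Proof* Let $\beta>0$ be a small constant and put $\gamma=\beta b/|A|$. Round $X$ coordinatewise towards $P$, obtaining $x_i^0=P_i+\gamma\chi_i$ with $\chi_i\in\mathbb Z^r$. Then $\sum_i\|\chi_i\|_1\le\sqrt r|A|/\beta$. By (7), the rounding changes $G$ by $O(\rho\beta Nb)$. We call $\|\chi\|_1$ the *size* of the grid position $P_i+\gamma\chi$.

Split $A$ into a bounded number $g$ of groups $A_1,\dots,A_g$, each with at most $\max(1,\beta N)$ sensors. Guess the total size $n_s$ of $X^0$ on each $A_s$.

We define $X^s$ from $X^{s-1}$ by moving only the sensors of $A_s$, to grid positions of total size at most $n_s$. Thus every $X^s$ has total size at most $\sqrt r|A|/\beta$.

For $i\in A_s$, let $q_i(x)$ be the sum of the terms $\phi_\alpha$ with $i\in\alpha\subset A$, evaluated with $i$ at $x$ and the other sensors as in $X^{s-1}$. A uniform tuple $\mathbf l\in A^r$ gives an unbiased estimate of $q_i$. It is $|A|$ times the pair term of $\{i,l_1\}$, plus $|A|^r$ times the frame terms obtained by inserting $i$ into $\mathbf l$. Absent terms count as zero. This estimate is $O(a^r\rho N)$-Lipschitz in $x$.

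Let $\hat q_i$ be the average of the estimates from $O(\log n)$ fresh tuples. By Hoeffding's inequality and a union bound, with probability at least $1-1/(4g)$,
$$|(\hat q_i-q_i)(x)-(\hat q_i-q_i)(x')|\le\beta N\|x-x'\|\tag{11}$$
for all $i\in A_s$ and all of the polynomially many pairs of grid positions of size at most $n_s$.

By Markov's inequality, with probability at least $1-1/(4g)$ the sampled sensors have total size $O(\log n)$ in $X^{s-1}$. There are only $n^{O(1)}$ integer vectors whose length and $\ell_1$ norm are both $O(\log n)$. So we can guess the positions of the sampled sensors, and with them the functions $\hat q_i$.

Choose the new positions to minimize $\sum_{i\in A_s}(\hat q_i+\psi_i)(x_i)$ subject to total size at most $n_s$. This is a knapsack problem with polynomially bounded integer sizes, so it is solvable in polynomial time. The old positions are feasible, and $\|X^s-X^{s-1}\|_A\le2\gamma n_s$. By (11), the sum $\sum_{i\in A_s}(q_i+\psi_i)(x_i)$ increases by at most $2\beta N\gamma n_s$.

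The change in $G$ differs from the change in this sum only through terms with at least two sensors in $A_s$. By (7), the difference is $O(\rho\beta N\gamma n_s)$. Since $\gamma\sum_sn_s\le\sqrt r\,b$, we obtain
$$G(X^g)\le G(X)+O(\rho\beta Nb).$$

The algorithm tries all sequences of guesses, using the same samples in every branch, and returns the best final placement. In the correct branch, $X^{s-1}$ depends only on earlier samples. So all $2g$ events hold with probability at least $1/2$. A small enough $\beta$ completes the proof. $\square$

### 5.4 Solving the subproblem

Call a term *cut* if it lies in no leaf. Its *level* $k$ is the largest level at which it is split. For $i\in\alpha$, let $B(\alpha,i)$ be the block of level $j(k)$ containing $i$. Let $P^\alpha_i$ be the position that the predictor of this block gives to $i$. Define
$$\overline F(X,P):=\sum_{\alpha\text{ not cut}}\phi_\alpha(X)+\sum_{\alpha\text{ cut}}\Big[\phi_\alpha(P^\alpha)+\lambda_\alpha\|X-P^\alpha\|_\alpha\Big].$$
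This is a majorant of $F$ that separates over the leaves once the predictors are fixed. The Lipschitz bounds give
$$F(X)\le\overline F(X,P)\le F(X)+2\sum_{\alpha\text{ cut}}\lambda_\alpha\|X-P^\alpha\|_\alpha.\tag{12}$$

**Theorem 1** *Suppose Assumption 1 holds, and fix $\rho\ge1$ and $\eta\in(0,1)$. A randomized procedure* `STEP`$(Y,T)$ *returns a configuration $Y^+$ in time $n^{O(1)}\exp(O(\log^{r-1}n))$. For each fixed $X$ that is $T$-close to $Y$, with probability at least $1/2$,*
$$F(Y^+)\le F(X)+\eta NT.$$

*Proof* **The procedure.** Choose $m\asymp C\rho(J+1)/\eta$ and $2^{k_0}\asymp C\rho/\eta$ with $C$ large, and draw the cells. For each cell $Q$ and each labelling $\pi$ of $\Sigma(Q)$, we compute a value $\mathrm{Val}(Q,\pi)$ and a placement of $Q$.

We first check that the required predictors are available. Let $\alpha$ have level $k$, and let $E_{k,c}$ split it. Then $\alpha$ has a sensor outside $D_{k,c}$ and a sensor within $2^{j(k)}$ hops of $D_{k,c}$. So $B(\alpha,i)\in\partial_{j(k)}D_{k,c}$ for each $i\in\alpha$. Therefore
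$$B(\alpha,i)\in\Sigma(Q)\quad\text{for every cell }Q\ni i\text{ of level at most }k.\tag{13}$$

For a leaf $A$, the labelling $\pi$ thus determines the function
$$G(X)=\sum_{\alpha\subset A}\phi_\alpha(X)+\sum_{\alpha\text{ cut}}\lambda_\alpha\|X-P^\alpha\|_{\alpha\cap A}.$$
Apply Lemma 8 to $G$ with $\zeta=\eta/34$, for all of the following choices of $P$ and $b$.

- The placement $P$ ranges over the level-$0$ predictors on $A$ produced by arbitrary labels, regardless of $\pi$. A leaf meets a bounded number of level-$0$ blocks, each with $J$ ancestors, so there are $n^{O(1)}$ choices.
- The number $b$ ranges over $T/n,\,2T/n,\,4T/n,\dots$ up to $16T$.

Repeat each run $O(\log n)$ times. Let $\mathrm{Val}(A,\pi)$ be the least value of $G$ found.

For any other cell $Q$, with children $Q'$, put
$$\mathrm{Val}(Q,\pi):=\min_{\pi'}\Big\{\sum_{\alpha\subset Q,\ \alpha\text{ in no child}}\phi_\alpha(P^\alpha)+\sum_{Q'}\mathrm{Val}\big(Q',\pi'|_{\Sigma(Q')}\big)\Big\},$$
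where $\pi'$ ranges over the extensions of $\pi$ to $\bigcup_{Q'}\Sigma(Q')$. The top cell has $\Sigma=\emptyset$. Let $\mathrm{Val}$ be its value and $Y^+$ the corresponding placement.

By Lemmas 6–8, the time is $n^{O(1)}e^{O(w)}$, and $w=O(\log^{r-1}n)$.

**Validity.** Consider a cut term. Its predictors are fixed when it is split. By (13), their labels and the labels of their ancestors pass unchanged to the leaves containing its sensors. The first inequality of (12) therefore applies term by term, and $F(Y^+)\le\mathrm{Val}$.

**Quality.** Take the labelling given by Lemma 5 for $X$. It does not depend on the random cells. By (7) and (10), the last term of (12) has expectation at most
$$C\rho N\sum_{k=k_0}^J2^{-k}\,2^{j(k)}T\ \lesssim\ \rho NT\Big(\frac{J+1}m+2^{-k_0}\Big).$$
By the choice of $m$ and $k_0$, this term is at most $\eta NT/2$ with probability at least $3/4$.

Let $P^0$ be the placement given by the level-$0$ predictors of this labelling, so $\|X-P^0\|_V\le8T$. For each leaf $A$, let $b_A$ be the least listed value with $b_A\ge\|X-P^0\|_A$. Then $\sum_Ab_A\le17T$.

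With probability at least $3/4$, on every leaf some run with this labelling, $P^0$ and $b_A$ succeeds. In that case
$$\mathrm{Val}\le\overline F(X,P)+17\zeta NT.$$
Combining the two events with (12) proves the theorem. $\square$

**Comment:** Each of the $O(\log n)$ levels contributes an error proportional to $1/m$, which is why we take $m\asymp\log n$. A cut is described by about $m^{r-1}$ labels. This is the only reason that the plane behaves better than higher dimensions.

## 6 The Algorithm and Its Global Convergence

**Algorithm 1**

1. **Input:** the graph, $\delta$, $W$, the bounds, $\rho\ge1$, $\epsilon\in(0,1)$, $\omega>0$, and any $Y^0$ (for example $Y^0=0$).
2. **Set up:** compute the frames and blocks. Put
$$\eta:=\frac{\epsilon}{16C_0},\qquad F_{\max}:=F(Y^0)+3\sum_{ij\in\mathcal E}W_{ij}(1+\delta_{ij}),\qquad\Lambda:=\lceil\log_2(2+F_{\max}/\omega)\rceil.$$
3. **Update:** for $k=0,\dots,\Lambda-1$ and each $s=0,\dots,\Lambda$, make $\lceil\log_2(100\Lambda)\rceil$ independent calls of `STEP`$(Y^k,\,C_02^s\omega/N)$. Let $Y^{k+1}$ have the least value of $F$ among $Y^k$ and these outputs.
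4. **Output:** $Y:=Y^\Lambda$.

**Theorem 2** *Suppose Assumption 1 holds, and fix $r,\kappa,\rho$ and $\epsilon$. Let the measurements be arbitrary, and put $F^\circ:=\min_{\mathcal A}F\le f(Z)$. With probability at least $0.99$,*
$$F(Y^k)-\min F\le8^{-k}F(Y^0)+\epsilon F^\circ+\omega/2\qquad(0\le k\le\Lambda).$$
*In particular,*
$$F(Y)\le\min F+\epsilon F^\circ+\omega.\tag{14}$$
*The running time is $\Lambda^3n^{O(1)}$ for $r=2$ and $\Lambda^3\exp(O(\log^{r-1}n))$ for $r\ge3$.*

*Proof* Let $X^*$ minimize $F$, let $X^\circ\in\mathcal A$ attain $F^\circ$, and put $g_k:=F(Y^k)-F(X^*)$. The values $F(Y^k)$ do not increase, and $F(X^*)\le F^\circ\le f(Z)$. Hence
$$F(Y^k)+F(X^*)+2F^\circ\le\min\{F_{\max},\ g_k+4F^\circ\}.$$
Choose the least $s\ge0$ for which $2^s\omega$ is at least the left side. Then $s\le\Lambda$ and $2^s\omega\le2g_k+8F^\circ+\omega$.

By Prop. 2, an image of $X^*$ under a motion is $T$-close to $Y^k$ for $T=C_02^s\omega/N$. By Thm. 1, except with probability at most $1/(100\Lambda)$,
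$$g_{k+1}\le\frac\epsilon{16}\big(2g_k+8F^\circ+\omega\big)\le\frac{g_k}8+\frac{\epsilon F^\circ}2+\frac\omega{16}.$$
A union bound and induction give the first claim. Since $8^{-\Lambda}F(Y^0)\le\omega/2$, (14) follows. The algorithm makes $O(\Lambda^3)$ calls of `STEP`. $\square$

The corollaries below keep the hypotheses of Thm. 2 and hold whenever (14) does. The first is an algorithmic counterpart of the $\epsilon$-optimality result in [24]. There the bounds hold exactly and the embedding condition holds approximately. Here the embedding condition is exact and the nearby bounds hold approximately.

**Corollary 1** *Suppose that the bounds satisfy (2), and take $\rho=2/\epsilon$. Then*
$$f(Y)\le(1+\epsilon)\,\mathrm{OPT}+\omega,\qquad v(Y)+p(Y)\le\epsilon\,\mathrm{OPT}+\omega.$$

*Proof* By Lemma 4, an optimal solution of (1) is faithful. It or its mirror image lies in $\mathcal A$ and has $F=\mathrm{OPT}$. So $\min F\le F^\circ\le\mathrm{OPT}$, and (14) gives $F(Y)\le(1+\epsilon)\mathrm{OPT}+\omega$. Both claims follow. $\square$

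**Corollary 2** *For any bounds satisfied by $Z$, there is an isometry $M$ with*
$$\frac1{nS}\sum_{i}\|y_i-Mz_i\|\lesssim\frac{f(Z)+\omega}{|\mathcal E|}.$$

*Proof* By (8) and (14), $\mu_{Y,Z}(V)\le3f(Z)+\omega$. Apply Prop. 1 with $B=V$ and use $|\mathcal E|\asymp nN$. $\square$

Only the mean of the measurement errors enters this bound. They may be concentrated on whole regions, or along a surface that separates the network.

**Corollary 3** *Let $\delta_{ij}=d_{ij}(Z)\,|1+\nu\xi_{ij}|$, where $0<\nu\le1$ and the $\xi_{ij}$ are independent standard normal variables. With probability at least $1-2e^{-c|\mathcal E|}$ over the noise, (14) implies*
$$F(Y)\le(1+C\epsilon)\min F+\omega,$$
*where $c,C>0$ depend only on $r$ and $\kappa$.*

*Proof* With probability at least $1-e^{-c|\mathcal E|}$, we have $f(Z)\le\kappa\nu\sum|\xi_{ij}|\lesssim\nu|\mathcal E|$. Since $F\ge f$, it suffices to show that $\min f\gtrsim\nu|\mathcal E|$ with the same probability.

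Take $\asymp S^r$ disjoint cubes of side $r^{-1/2}$. Inside each, fix $r+3$ well-separated points, the first $r+1$ spanning a fat simplex. Consider all tuples $\tau$ with one sensor within $h$ of each of these points. There are $\asymp S^rN^{r+3}$ such tuples, and each edge lies in $O(N^{r+1})$ of them. Put
$$m_\tau:=\min\Big\{\nu,\ \min_X\sum_{ij\subset\tau}|d_{ij}(X)-\delta_{ij}|\Big\}.$$

Condition on the measurements in $\tau$ other than the one between its last two sensors. With probability bounded below, their $|\xi_{ij}|$ are all less than a small constant. Let $c_1$ be small, and consider placements that fit these measurements to within $c_1\nu$. In all of them, the first $r+1$ points span a fat simplex. By Lemma 1, their last distances all lie in one interval of length $O(c_1\nu)$.

The last measurement is independent of the others and has density $O(1/\nu)$. For small $c_1$, it follows that $\mathbb E\,m_\tau\gtrsim\nu$.

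Now $\min f\gtrsim N^{-(r+1)}\sum_\tau m_\tau$. The right side has mean $\gtrsim\nu|\mathcal E|$, and changing one measurement changes it by $O(\nu)$. The bounded differences inequality completes the proof. $\square$

## 7 Conclusion

On planar networks satisfying Assumption 1, the penalized REE model can be minimized globally in polynomial time, up to any fixed fraction of the measurement error. Neither a noise model nor a good starting point is needed. Rigidity gives the minimizer a short multiscale description relative to any iterate, and thin cuts allow these descriptions to be searched.

Three questions remain open. For $r\ge3$ our running time is quasi-polynomial, and we do not know a polynomial scheme. For problem (1), we satisfy the nearby bounds approximately and do not enforce the distant ones. Finally, we treat only cubes in which every pair within range is measured. Irregular domains and missing short distances, as in molecular conformation, would need further work.
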